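# AN EXTREMAL PROOF OF THE ORTHOGONAL TRIDIAGONALIZATION THEOREM FOR UNSYMMETRIC MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Saunders, Simon, and Yip that a real square matrix is orthogonally equivalent to a tridiagonal matrix with nonnegative offdiagonal elements, the first columns of both orthogonal factors being arbitrary unit vectors. Each new column is chosen to maximize one offdiagonal element, and a single identity then gives both the zeros and the signs. Breakdown is not a separate case in this proof. The theorem was originally printed with "positive" in place of "nonnegative." We show that this wording is correct for a matrix of order $n$ exactly when its rank is at least $n-1$ and no singular value occurs more than twice.

**Key words.** orthogonal tridiagonalization, unsymmetric matrices, breakdown, singular values

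**AMS subject classifications.** 65F10, 15A23

**1. Introduction.** Iterative methods for symmetric linear systems owe much of their economy to the three-term recurrence of the Lanczos process. Saunders, Simon, and Yip [9] found a pair of such recurrences for an arbitrary square matrix $A$, and built the methods USYMLQ and USYMQR on them. Their work rests on the existence of a factorization $P^*AQ=T$ with $P$, $Q$ orthogonal and $T$ tridiagonal [9, Thm. 1]. They prove this by writing down the recurrences and verifying four families of orthogonality relations by induction. The verification after a breakdown is omitted. Other routes to the theorem use Gram–Schmidt orthogonalization [7], Householder transformations (see [8]), or the block Lanczos process [4].

Here we obtain $P$ and $Q$ by making the offdiagonal elements of $T$ as large as possible, one after another. Orthogonality is then a constraint and needs no verification. No computed vector is normalized, so nothing can break down. The proof, given in § 2, uses only the Cauchy–Schwarz inequality, and the recurrences follow from it. The device of successive maximization is borrowed from Jordan's derivation of the singular value decomposition [5], [10].

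The statement in [9] needs one correction. It asserts that the offdiagonal elements are positive, but its proof sets one of them to zero at a breakdown, and for some matrices a zero is unavoidable. We therefore prove the nonnegative form, for every matrix and every pair of starting vectors. In § 3 we recover the minimization and termination properties of USYMQR for nonsingular systems. In § 4 we prove the positive form for all matrices for which it is true, and compare our argument with the earlier ones.

**2. Tridiagonalization by successive maximization.** All matrices are real, $*$ denotes the transpose, and arithmetic is exact. The offdiagonal elements of a tridiagonal matrix $T=(t_{ij})$ are the numbers $t_{j+1,j}$ and $t_{j,j+1}$.

THEOREM 1. *Let $A$ be an $n\times n$ matrix and let $p_1,q_1$ be unit vectors. Then there are orthogonal matrices $P=(p_1,\dots,p_n)$ and $Q=(q_1,\dots,q_n)$ such that $T=P^*AQ$ is tridiagonal with nonnegative offdiagonal elements.*

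*Proof.* For $j=1,\dots,n-1$ choose

$$p_{j+1}\ \text{ to maximize }\ p^*Aq_j\ \text{ over the unit vectors }\ p\perp p_1,\dots,p_j, \tag{2.1a}$$

$$q_{j+1}\ \text{ to maximize }\ p_j^*Aq\ \text{ over the unit vectors }\ q\perp q_1,\dots,q_j. \tag{2.1b}$$

These are maxima of linear functions on nonempty spheres, so they are attained. The resulting $P$ and $Q$ are orthogonal, and $t_{ij}=p_i^*Aq_j$.

The vectors competing in (2.1a) are exactly the sums $\sum_{i>j}\xi_ip_i$ with $\|\xi\|=1$. By the Cauchy–Schwarz inequality, therefore,

$$t_{j+1,j}=\max_{\|\xi\|=1}\sum_{i>j}\xi_i\,t_{ij}=\sqrt{t_{j+1,j}^2+t_{j+2,j}^2+\cdots+t_{nj}^2}\,. \tag{2.2}$$

Hence $t_{j+1,j}\ge0$, and all elements below it vanish. In the same way (2.1b) shows that $t_{j,j+1}\ge0$ and that all elements to its right vanish. □

The word "nonnegative" cannot be replaced by "positive." The zero matrix of order $n\ge2$ is a counterexample. So is the identity of order $n\ge3$, for then $T$ is orthogonal, while its first and third columns have inner product $t_{21}t_{23}$.

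The recurrences of [9] can now be read off. Write $\alpha_j=t_{jj}$, $\beta_{j+1}=t_{j+1,j}$, $\gamma_{j+1}=t_{j,j+1}$, and put $p_0=q_0=0$, $\beta_1=\gamma_1=0$. For $j<n$, the $j$th columns of $AQ=PT$ and $A^*P=QT^*$ are

$$Aq_j=\gamma_jp_{j-1}+\alpha_jp_j+\beta_{j+1}p_{j+1}, \tag{2.3a}$$

$$A^*p_j=\beta_jq_{j-1}+\alpha_jq_j+\gamma_{j+1}q_{j+1}. \tag{2.3b}$$

Solving for the last terms gives the process of [9], together with its rule for continuing after a breakdown.

ALGORITHM 1. The Saunders–Simon–Yip process with restarts.

(1) Take unit vectors $p_1,q_1$, and put $p_0=q_0=0$, $\beta_1=\gamma_1=0$.

(2) For $j=1,\dots,n-1$:

- $\alpha_j\leftarrow p_j^*Aq_j$
- $u\leftarrow Aq_j-\alpha_jp_j-\gamma_jp_{j-1}$, and $\beta_{j+1}\leftarrow\|u\|$
- $v\leftarrow A^*p_j-\alpha_jq_j-\beta_jq_{j-1}$, and $\gamma_{j+1}\leftarrow\|v\|$
- $p_{j+1}\leftarrow u/\beta_{j+1}$, or any unit vector orthogonal to $p_1,\dots,p_j$ if $u=0$
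- $q_{j+1}\leftarrow v/\gamma_{j+1}$, or any unit vector orthogonal to $q_1,\dots,q_j$ if $v=0$

(3) $\alpha_n\leftarrow p_n^*Aq_n$.

A step with $u=0$ or $v=0$ is called a breakdown. The correctness of the algorithm, with or without breakdowns, requires no further orthogonality calculation.

COROLLARY. *Every run of Algorithm 1 yields a factorization as in Theorem 1, and every such factorization comes from a run. In particular, $A$, $p_1$, and $q_1$ determine the factorization if there is no breakdown.*

*Proof.* Suppose that the vectors and coefficients from the first $j-1$ steps agree with a construction by (2.1). Let $p'$ be the next maximizer in (2.1a) in that construction, and let $\beta'$ be the maximum. By (2.3a) we have $u=\beta'p'$, so $\beta_{j+1}=\beta'$. If $\beta'>0$, the algorithm selects $p'$. If $\beta'=0$, the linear function in (2.1a) vanishes on the whole sphere, so every restart vector is a maximizer. The same holds for $v$. Thus step $j$ also agrees with (2.1), and hence so does the whole run. The converse holds because (2.3) was deduced from the factorization alone. □

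For later use we record which subspaces are generated. Let $P_j=(p_1,\dots,p_j)$ and $Q_j=(q_1,\dots,q_j)$, and consider the alternating products that appear in [9, § 2]:

$$f_1=p_1,\qquad g_1=q_1,\qquad f_{j+1}=Ag_j,\qquad g_{j+1}=A^*f_j. \tag{2.4}$$

Repeated use of (2.3) gives, for $1\le j\le n$,

$$f_j\in\rho_jp_j+\operatorname{span}(P_{j-1}),\qquad g_j\in\tau_jq_j+\operatorname{span}(Q_{j-1}), \tag{2.5}$$

where $\rho_1=\tau_1=1$, $\rho_{j+1}=\beta_{j+1}\tau_j$, and $\tau_{j+1}=\gamma_{j+1}\rho_j$.

**3. Solving linear systems.** The results of this section are due to [9, §§ 3, 4]. We include them to show how the properties of the solver follow from § 2.

Consider $Ax=b$ and an initial guess $x_0$ with $r_0=b-Ax_0\ne0$. Run Algorithm 1 with $p_1=r_0/\|r_0\|$ and any unit vector $q_1$. Let $S_j$ consist of the first $j$ columns of $T$. The USYMQR iterate is $x_j=x_0+Q_jh_j$, where $h_j$ minimizes $\big\|\,\|r_0\|e_1-S_jh\,\big\|$ and $e_i$ denotes the $i$th coordinate vector.

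THEOREM 2. *Let $A$ be nonsingular with $m$ distinct singular values, and let the process be continued through breakdowns as in Algorithm 1. Then $x_j$ minimizes $\|b-Ax\|$ over $x_0+\operatorname{span}(Q_j)$. It is the exact solution if $j<n$ and $\beta_{j+1}=0$, and also if $\min(2m,n)\le j\le n$.*

*Proof.* The first assertion follows from the orthogonality of $P$ and

$$b-A(x_0+Q_jh)=P\big(\|r_0\|e_1-S_jh\big).$$

Hence $x_j$ is exact whenever $A^{-1}p_1\in\operatorname{span}(Q_j)$. This inclusion is trivial for $j=n$. It holds if $\beta_{j+1}=0$, because $A$ then maps $\operatorname{span}(Q_j)$ into, and so onto, $\operatorname{span}(P_j)$. Finally, $(AA^*)^{-1}$ is a polynomial in $AA^*$ of degree less than $m$. Thus $A^{-1}p_1=A^*(AA^*)^{-1}p_1$ is a combination of $g_2,g_4,\dots,g_{2m}$, and (2.5) gives the inclusion for $2m\le j\le n$. □

The exact solution satisfies the Galerkin condition $P_j^*(b-Ax)=0$. At the steps named in Theorem 2 it is therefore also the USYMLQ iterate, provided that $P_j^*AQ_j$ is nonsingular. This proviso holds automatically if $j=n$ or $\beta_{j+1}=0$.

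**4. Choice of starting vectors and relation to other proofs.** It remains to decide when the starting vectors can be chosen so that all offdiagonal elements are positive, as asserted in [9, Thm. 1].

THEOREM 3. *Let $A$ be an $n\times n$ matrix, $n\ge2$. There are orthogonal $P,Q$ such that $P^*AQ$ is tridiagonal with positive offdiagonal elements if and only if $\operatorname{rank}A\ge n-1$ and no singular value of $A$ has multiplicity greater than two. In that case almost every pair of unit starting vectors gives such a factorization.*

*Proof.* Let $F(y,z)=(f_1,\dots,f_n)$ and $G(y,z)=(g_1,\dots,g_n)$ be formed by (2.4) from arbitrary vectors $f_1=y$, $g_1=z$. Put $\Delta=\det F\det G$. For any factorization as in Theorem 1, (2.5) says that $P^*F(p_1,q_1)$ and $Q^*G(p_1,q_1)$ are upper triangular with diagonal elements $\rho_j$ and $\tau_j$. Hence

$$|\Delta(p_1,q_1)|=\prod_{j=1}^n\rho_j\tau_j=\prod_{j=2}^n(\beta_j\gamma_j)^{\,n-j+1}. \tag{4.1}$$

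The offdiagonal elements are thus all positive exactly when $\Delta(p_1,q_1)\ne0$. Now $\Delta$ is a polynomial, homogeneous in $y$ and in $z$ separately. It is therefore either identically zero or nonzero for almost every pair of unit vectors.

By the singular value decomposition we may assume that $A=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_1\ge\cdots\ge\sigma_n\ge0$. Then $G(y,z)=F(z,y)$, so $\Delta$ is a nonzero polynomial if and only if $\det F$ is. Row $i$ of $F$ is

$$y_i\,(1,0,\sigma_i^2,0,\dots)+z_i\,(0,\sigma_i,0,\sigma_i^3,\dots). \tag{4.2}$$

Three rows with the same $\sigma_i$ are always dependent, and so are two rows with $\sigma_i=0$. This proves that the conditions are necessary.

Conversely, the conditions say that $\sigma_{n-1}>0$ and $\sigma_i>\sigma_{i+2}$ for $1\le i\le n-2$. Take

$$y=e_n+e_{n-2}+\cdots,\qquad z=e_{n-1}+e_{n-3}+\cdots.$$

Rows $n,n-2,\dots$ of $F$ vanish outside the odd columns, where they form a square Vandermonde matrix with the distinct nodes $\sigma_n^2,\sigma_{n-2}^2,\dots$. The other rows vanish outside the even columns. There they form a square Vandermonde matrix with the distinct nodes $\sigma_{n-1}^2,\sigma_{n-3}^2,\dots$, with its rows scaled by the positive numbers $\sigma_{n-1},\sigma_{n-3},\dots$. Hence $\det F(y,z)\ne0$. □

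The necessity of these conditions is a form of the familiar fact that a block Lanczos process with two starting vectors detects an eigenvalue at most twice. Du, Fan, and Zhang have bounded the length of the process in terms of the rank and the number of distinct singular values (see the account in [3, § 1]). Cheung and Shader [2] treat the analogous singular value problem for bidiagonal patterns.

We turn to the other proofs of Theorem 1. The closest is that of Montoison and Orban [7, Thm. 2.1], who reduce two matrices $A$ and $B$ simultaneously to Hessenberg form with nonnegative subdiagonals. Taking $B=A^*$ gives Theorem 1, and we share with them the separate treatment of the zeros below and above the band. They define the vectors by Gram–Schmidt formulas, add a rule for breakdown, prove orthogonality by induction, and then calculate the zeros. In § 2 the choice (2.1) replaces the first three of these steps, and (2.2) replaces the fourth.

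The reduction can also be carried out by Householder transformations on both sides, as noted in [8, § 3.1]. A proof along these lines must construct the reflections, provide for degenerate vectors, and check that each stage preserves the first columns of the factors and the zeros already made. In § 2 no matrix is updated, so there is no such invariant to maintain. A third approach regards the process as a block Lanczos process for

$$\begin{bmatrix}0&A\\A^*&0\end{bmatrix};$$

see [4], and Parlett's related observation in [9, § 4]. As a proof, this presupposes the block Lanczos theorem and needs an additional treatment of rank-deficient blocks.

Extremal principles are themselves old in this subject. Jordan [5] maximizes $p^*Aq$ in both variables at once and reaches a diagonal matrix. In (2.1) one variable is held at the preceding vector, which leaves $p_1,q_1$ free and moves the maxima one place off the diagonal. Lanczos [6] and Arnoldi [1] choose their coefficients to minimize the length of the next vector. Problem (2.1a) is the dual of such a minimization, since its value is the distance from $Aq_j$ to $\operatorname{span}(P_j)$. The advantage of the dual problem is that its solution is a unit vector even when this distance is zero.

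**5. Conclusions.** The tridiagonalization theorem of [9], with nonnegative offdiagonal elements and arbitrary starting vectors, follows from the choice (2.1) and the identity (2.2). The proof

- uses no recurrence formulas or elementary transformations,
- carries no induction hypothesis, and
- makes no distinction between regular steps and breakdowns.

The vectors obtained are those of [9], so the simplification lies in the proof and the algorithm is unchanged. Strictly positive offdiagonal elements can be achieved exactly under the rank and multiplicity conditions of Theorem 3.
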